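# One Round of Shuffling Evaluates Any Finite Aggregation Rule Despite a Constant Fraction of Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust aggregation asks a server to inspect the workers' updates, while privacy asks that the updates stay hidden. A shuffler can hide them, but it also lets a Byzantine worker send messages under anyone's name. In this article, we give a general feasibility theorem for this setting. Suppose that at most $t\le n/60$ of $n$ workers are Byzantine, and that one trusted shuffler limits the total number of messages per worker. For every function $g$ on a finite domain, we construct a one-round protocol with no setup and no computational assumption. Except with arbitrarily small probability, the server outputs $g$ on an input that differs from the true one in at most $49t$ positions. The server and the Byzantine workers together learn only the values that $g$ takes when the Byzantine inputs and at most $49t$ others are overwritten. Both radii must be $\Omega(t)$ in general. In particular, a decision with margin above $50t$ is computed correctly and reveals nothing else. With public coins, we obtain differentially private selection among $M$ models from polylogarithmically many workers, an inverse polylogarithmic fraction of whom may be Byzantine. We also prove that the accuracy of a trusted curator cannot always be retained. Our protocols are not efficient.

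**Index Terms**—Federated learning, differential privacy, Byzantine robustness, shuffle model, secure computation

## 1 Introduction

Federated learning [2] trains a model on data that remain with many workers. The server sees only their updates, but this alone makes the process neither private nor reliable.

The first challenge is that updates disclose training data. The shuffle model [6], [7] addresses it by permuting all messages before the server receives them. The second challenge is that Byzantine workers may send anything. The usual defense is a robust aggregation rule, such as Krum [3] or the median [4], which compares individual updates.

Ma *et al.* [1] pointed out that this need for individual updates keeps most robust rules from being combined with privacy mechanisms. Their scheme DPBFL avoids the conflict by choosing a special rule, the sum of signs used in RSA [5], for which a simple shuffle protocol exists. This leaves the general question: *which rules can be evaluated behind a shuffler when some workers are Byzantine?*

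When everyone follows the protocol, the answer is all of them, by a theorem of Bitansky *et al.* [10]. That theorem gives no guarantee once a single message is forged. Anonymity makes forgery hard to handle, because a Byzantine worker can spend its entire quota on any part of the protocol, including parts assigned to honest workers.

We show that every finite rule can still be evaluated, in a sense that is optimal up to constants for general rules. Our contributions are as follows:

- For every finite function $g$ and $t\le n/60$, we give a one-round protocol with one rate-limited shuffler that never aborts. With high probability, $f\le t$ Byzantine workers can do no more than overwrite $49f$ inputs, even if they know all honest inputs and coins. A colluding server learns only how $g$ responds to overwriting the Byzantine inputs and $49t$ others (Theorem 1).
- We determine, up to a constant factor, which promise problems can be solved both robustly and privately. If inputs with different answers differ in more than $100t$ positions, the server can learn the answer and nothing else. If two such inputs differ in at most $2t$ positions, even a trusted server fails (Corollary 1).
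- With public coins, we run any algorithm made of $r$ adaptive selections among $M$ candidates in one round, with worker-level differential privacy (DP). For constant accuracy and $\varepsilon$, the number of workers and the inverse of the tolerated Byzantine fraction are polynomial in $r$, $\log M$ and $\log(1/\delta)$ (Theorem 2).
- We prove two limits. Leakage of radius $\Omega(t)$ is unavoidable for majority (Theorem 3). Also, for $\varepsilon\le1$ and $\delta\le1/(200n)$, every one-round DP protocol for averaging $d$-dimensional sign vectors has coordinate-wise error $\Omega(\min\{1,(t/n)\sqrt{d/n}/\varepsilon\})$ against attackers who see the honest messages (Theorem 4).

These are feasibility results, and the communication can be doubly exponential in $n$. The privacy given by Theorem 1 also depends on the rule. It is complete where $g$ is locally constant, and it is vacuous for an exact sum. Theorem 2 adds noise to obtain a guarantee for all datasets.

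### 1.1 Related Work

Ishai *et al.* [8] used anonymous messages for secure summation. Halevi *et al.* [9] introduced additive randomized encodings and obtained general one-round computation under cryptographic assumptions. The closest work is [10], which achieves statistical security for all finite functions with honest parties. We use its two-party case as a black box. Beimel *et al.* [11] compute all functions in two shuffle rounds against a semi-honest minority. Non-interactive multiparty computation [12] uses correlated randomness from a dealer. There, as here, a colluding server can re-evaluate the function on different corrupt inputs.

Manipulation of locally private protocols was studied in [13], and the joint cost of privacy and robustness in learning in [18]. In the shuffle model, Cheu and Zhilyaev [14] bound the effect of manipulation on histograms. Asi *et al.* [15] show that analyzers which sum the messages of one shuffler are vulnerable in high dimension. Wang *et al.* [16] protect union-preserving queries against polylogarithmically many attackers by using a hierarchy of shufflers. RAIN [17] performs robust sign aggregation with two non-colluding servers. We know of no earlier published protocol that guarantees an output for general functions in one round with one shuffler.

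Several ingredients are borrowed. Our links combine the anonymous key exchange of Alpern and Schneider [23] with coset coding [24]. Our relays follow secure message transmission [25]. Checking pairs of views comes from MPC-in-the-head [26], and replacing communication by guessing appears in zero-communication reductions [27]. Theorem 2 uses the exponential shifts of Miller *et al.* [28], and Theorem 4 uses fingerprinting [29].

### 1.2 Organization

Section 2 collects the tools, and Section 3 defines the model. Section 4 presents the construction and its guarantees. Section 5 discusses efficiency and lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

In this section, we fix notation and state the results that we cite. Two distributions are *$\eta$-close* if their total variation distance is at most $\eta$.

### 2.1 Aggregation Rules

A rule is a function $g:X^n\to Y$ between finite sets. For $S\subseteq[n]$, the *table* of $x$ on $S$ is the function

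$$T_S(x):X^{[n]\setminus S}\to Y,\qquad y\mapsto g(x_S,y).$$

It depends only on $x_S$. It lists the values of $g$ when the inputs outside $S$ are overwritten.

### 2.2 Secure Computation

**Fact 1** ([10]). *Let $\varphi(u,u')$ be a function on a finite domain and let $\eta>0$. There are randomized encoders $E_1,E_2$, each with finitely many possible outputs, all of them finite multisets, with the following property. For all $u,u'$, the multiset union of $E_1(u)$ and $E_2(u')$ can be decoded to $\varphi(u,u')$ with probability at least $1-\eta$, and it is $\eta$-close to a distribution determined by $\varphi(u,u')$.*

We use Fact 1 with binary vectors in place of multisets and addition modulo 2 in place of union. To obtain this form, attach a long random tag to every message and output the indicator vector modulo 2. The sum of the two vectors is a randomized function of the union. It determines the union unless two tags coincide.

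**Fact 2** ([20], [21], with broadcast implemented by [22]). *Let $\Phi$ be a finite function of the inputs of more than $3t$ parties. There is a synchronous protocol over private pairwise channels, with a fixed number of rounds and fixed message lengths, such that:*

1. *If all parties follow it, they all output $\Phi(x)$.*
2. *For any strategy of at most $t$ corrupt parties, the joint law of their view and the honest outputs depends on the honest inputs $x_U$ only through the function $y\mapsto\Phi(x_U,y)$.*

We treat malformed messages as default values, so each party's program produces an output on any incoming strings.

### 2.3 Secret Sharing

Let $\mathbb F$ be a finite field of characteristic 2 with distinct nonzero elements $\alpha_1,\dots,\alpha_n$. To *share* a vector $y$ over $\mathbb F$, choose a uniform vector polynomial $P$ of degree at most $t$ with $P(0)=y$. The share with index $e$ is $P(\alpha_e)$. Any $t$ shares are uniform and independent of $y$. Any $3t+1$ or more shares, at most $t$ of them wrong, determine $y$ by nearest-codeword decoding.

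## 3 System Model and Security Model

In this section, we describe the parties and define robustness and privacy.

### 3.1 System Model

There are $n$ workers, one shuffler and one server. Worker $i$ knows its index and holds $x_i\in X$. It runs a local randomizer with private coins and submits at most $m$ messages. The shuffler delivers the multiset of all messages, and the server runs an analyzer on it. The shuffler enforces the quota $m$ and checks nothing else.

A set $B$ of at most $t$ workers is Byzantine, and $H=[n]\setminus B$ is honest. We write $V_H(x)$ for the multiset of honest messages. The server receives $V_H(x)+J$, where $J$ is any multiset of at most $|B|m$ messages.

### 3.2 Security Model

**Definition 1.** *(Robustness) A protocol for $g$ has output radius $\rho$ with error $\eta$ if, for every $x$, the following holds with probability at least $1-\eta$ over all coins. For every $B$ and every $J$, the output is $g(x')$ for some $x'$ within Hamming distance $\rho$ of $x$.*

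The attacker may therefore choose $B$ and $J$ after seeing all inputs and coins.

For privacy, the server may collude with $B$. The coalition does not see honest coins, so its view can be generated from $V_H(x)$.

**Definition 2.** *(Leakage) A protocol has leakage radius $R$ with error $\eta$ if, for every $B$ and $x$, the law of $V_H(x)$ is $\eta$-close to a distribution determined by $B$ and the tables $T_S(x)$ with $S\subseteq H$ and $|H\setminus S|\le R$.*

**Definition 3.** *(Differential Privacy [30]) A protocol is $(\varepsilon,\delta)$-DP if, for every $B$, every event $E$, and all $x,x'$ that differ in one honest worker's data,*

$$\Pr[(\omega,V_H(x))\in E]\le e^\varepsilon\Pr[(\omega,V_H(x'))\in E]+\delta.$$

*Here $\omega$ denotes the public coins, if any, which are independent of the data.*

## 4 Our Construction

Throughout this section, $1\le t\le n/60$. We first build a protocol that evaluates a function for every pair of workers and confines the damage from forged messages to few workers. We then use it to evaluate an arbitrary rule.

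### 4.1 Shuffle Protocol for Pairwise Evaluation (SPE)

For each pair $\{a,c\}$, fix a finite function $\varphi_{ac}$ of an input $u_{ac}$ held by $a$ and an input $u_{ca}$ held by $c$. SPE uses the following code.

**Lemma 1.** *For all $\ell$ and $\eta>0$, there are a length $L$, a linear code $C\subseteq\mathbb F_2^L$ of distance greater than $L/10$, and a linear surjection $\pi:C\to\mathbb F_2^\ell$ with the following property. If $v,v'$ are independent and uniform in $\pi^{-1}(y)$ and $\pi^{-1}(y')$, then their sum over the integers is $\eta$-close to a distribution determined by $y\oplus y'$.*

The **local randomizer** has three steps.

- *Encode.* For each $c\ne a$, worker $a$ encodes $u_{ac}$ by Fact 1. It views the encoding $y_{ac}$ as a vector over $\mathbb F$ and shares it with a polynomial $P_{ac}$.
- *Relay.* For each pair $\{a,c\}$ and each $e\notin\{a,c\}$, worker $e$ draws a uniform pad $p$. The *link* $\{a,e\}$ gets a block to which $a$ contributes $P_{ac}(\alpha_e)$ and $e$ contributes $p$. The link $\{c,e\}$ gets a block to which $c$ contributes $P_{ca}(\alpha_e)$ and $e$ contributes the same $p$. After concatenation and padding, each endpoint of a link holds a vector in $\mathbb F_2^\ell$.
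- *Send.* An endpoint holding $y$ draws $v$ uniformly from $\pi^{-1}(y)$. It sends the messages $(\text{link},j,v_j)$ for $j\in[L]$.

Every worker sends exactly $m=(n-1)L$ messages. The **analyzer** also has three steps.

- *Read links.* A position of a link is *clean* if exactly two messages carry its label. A link is *jammed* if more than $L/10$ of its positions are not clean. For any other link, XOR the two bits at each clean position, find the codeword of $C$ with these values, and apply $\pi$. If there is no such codeword, use $0$.
- *Discard workers.* Let $A$ be the set of workers that lie on at most $0.45n$ jammed links.
- *Evaluate.* For $a,c\in A$, take every $e$ for which neither $\{a,e\}$ nor $\{c,e\}$ is jammed, and add the two blocks belonging to $\{a,c\}$. Decode the results as shares of $y_{ac}+y_{ca}$, and apply the decoder of Fact 1.

**Lemma 2.** *For every $\eta>0$, the parameters of SPE can be chosen so that the following hold for all inputs.*

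1. *With probability at least $1-\eta$, for every $B$ and $J$, we have $|H\setminus A|\le47|B|$, and the analyzer obtains $\varphi_{ac}(u_{ac},u_{ca})$ for all pairs in $H\cap A$.*
2. *For every $B$, the honest multiset is $\eta$-close to a distribution determined by the values of $\varphi_{ac}$ for pairs in $H$ and the inputs $u_{ac}$ with $a\in H$, $c\in B$.*

Thus an input used with a Byzantine partner may be exposed completely. The next layer is designed to tolerate this.

### 4.2 The General Scheme

The idea is to let workers guess an interactive execution. If all guesses fit together, the server receives the result, and otherwise it receives noise. The scheme has four subalgorithms.

**Init.** Call $S\subseteq[n]$ *large* if $|S|\ge n-49t$. A large set has at least $11t$ members, and its smallest member is its *leader*. For each large $S$, take the protocol of Fact 2 in which the members of $S$ compute $T_S(x)$.

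Modify this protocol as follows. To send a message to $c$, party $a$ shares it with fresh coins and sends the share with index $e$ to each $e\in S\setminus\{a,c\}$. Party $e$ forwards the share to $c$, who applies nearest-codeword decoding. Call the result $\Pi_S$.

Fix a number of sessions $N$ and a binary vector space $\mathbb K$. For each $S$, fix an injection $\iota$ from the possible outputs of $\Pi_S$ into $\mathbb K$. These choices are public and deterministic.

**Guess.** For each large $S$ and each of $N$ independent sessions, every $a\in S$ does the following.

1. It runs its program of $\Pi_S$ alone, on input $x_a$, replacing every incoming message by an independent uniform string. This gives an output $o_a$ and, for each $c\in S\setminus\{a\}$, a transcript $\tau_{ac}$ of both directions of the channel $\{a,c\}$, written in a fixed order.
2. It draws masks $\kappa_{ac}\in\mathbb K$ uniformly subject to one condition: $\sum_c\kappa_{ac}$ equals $\iota(o_a)$ if $a$ is the leader, and $0$ otherwise.
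3. It draws independent uniform $\zeta_{ac}\in\mathbb K$.

**Shuffle.** The workers run SPE once. The input $u_{ac}$ lists the triples $(\tau_{ac},\kappa_{ac},\zeta_{ac})$ of all sessions of all large sets containing $a$ and $c$. For each such session, $\varphi_{ac}$ returns

$$w_{ac}=\kappa_{ac}+\kappa_{ca}+\mathbf 1[\tau_{ac}\ne\tau_{ca}]\,(\zeta_{ac}+\zeta_{ca}).\tag{1}$$

**Agg.** For each large $S\subseteq A$ and each session, the server adds $w_{ac}$ over all pairs in $S$. Let $\widehat T_S$ be the preimage under $\iota$ of the first total that has one, or $\bot$ if none does. The server then finds a smallest set $B'$ for which some $\hat x\in X^n$ satisfies

$$\widehat T_S=T_S(\hat x)\quad\text{for all large }S\subseteq A\setminus B'.\tag{2}$$

It outputs $g(\hat x)$.

### 4.3 Security Analysis

*Robustness and Leakage.* Our main result is the following.

**Theorem 1.** *Let $1\le t\le n/60$ and $\eta>0$. For every finite rule $g:X^n\to Y$, the scheme can be instantiated with output radius $49t$ and leakage radius $49t$, both with error $\eta$. It uses one round, one shuffler and private coins only.*

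*On the event of Definition 1, the output is in fact $g(x')$ for some $x'$ within distance $49|B|$ of $x$. In particular, it is $g(x)$ when nobody deviates.*

The server need not identify the Byzantine workers, and $\hat x$ may be far from $x$. It suffices that $\hat x$ and $x$ have one table in common.

For a partial function on $X^n$, define its *gap* as the least distance between two points of its domain that have different values.

**Corollary 1.** *Let $1\le t\le n/60$ and $\eta>0$, and let $g$ be a finite partial function with gap greater than $100t$. There is a one-round protocol that, for $x$ in the domain, outputs $g(x)$ under every attack with probability at least $1-\eta$. Its honest multiset is $\eta$-close to a distribution determined by $B$ and $g(x)$.*

*If the gap is at most $2t$, even a trusted server cannot guarantee the output $g(x)$ with probability above $1/2$.*

Similarly, Theorem 1 applied to a vote reveals the winner and nothing about the ballots whenever $50t$ changed ballots cannot alter the winner.

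*Differentially Private Learning.* A *selection tree* of depth $r$ and width $M\ge2$ is a complete $M$-ary tree in which each non-root node $v$ has a score $q_v(D)\in[-1,1]$, defined for every local dataset $D$. Worker $i$ holds an arbitrary dataset $D_i$. A leaf is *$\alpha$-greedy* if, at each step of its path, the honest average of the chosen score is within $\alpha$ of the best among its siblings.

Depth one covers minimization of any bounded loss over $M$ models, with no convexity or homogeneity assumption. Greater depth covers adaptive methods, such as Frank–Wolfe over a polytope with $M$ vertices.

**Theorem 2.** *Let $1\le t\le n/60$, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\Lambda=r\ln M+\ln(64/\delta)$. Every selection tree has a one-round $(\varepsilon,\delta)$-DP protocol with one shuffler and public coins that satisfies the following. For all datasets and every $B$, with probability at least $1-\delta$, the output under every attack is an $\alpha$-greedy leaf, where*

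$$\alpha=O\!\left(\frac{r^2\Lambda\log(1/\delta)}{\varepsilon}\left(\frac tn+\sqrt{\frac\Lambda n}\right)\right).$$

For comparison, selection needs $\Omega(M\log M)$ workers under local DP. It needs $\Omega(\sqrt M)$ workers in shuffle protocols that stay private when two thirds of the workers drop out (see [19] for both bounds). Theorem 2 avoids the second bound because its Byzantine fraction is smaller.

## 5 Efficiency Analysis and Lower Bounds

In this section, we discuss the cost of the scheme and show which of its limitations are inherent.

### 5.1 Efficiency Analysis and Comparison

There are up to $2^n$ large sets, and a table has up to $|X|^{49t}$ entries. The number of sessions is exponential in the communication of $\Pi_S$, and the server solves (2) by exhaustive search. We do not expect polynomial cost for all rules, since collusion-resistant non-interactive computation is closely tied to program obfuscation [9], [12]. Table 1 compares the guarantees.

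TABLE 1. Comparison of Shuffle Protocols

| Work | Tasks | Rounds | Shufflers | Accuracy under forged messages |
|---|---|---|---|---|
| DPBFL [1] | Sums of signs | 1 per iteration | One | Assumes one vote per worker and coordinate |
| Beimel *et al.* [11] | All functions | 2 | One | Not addressed |
| Bitansky *et al.* [10] | All finite functions | 1 | One | Not addressed |
| Wang *et al.* [16] | Union-preserving queries | 1 | Many | Polylogarithmically many attackers |
| Theorem 1 | All finite functions | 1 | One | $t\le n/60$, with both radii $49t$ |

### 5.2 Lower Bounds

The output radius cannot be below $t$ in general, because Byzantine workers can lie about their inputs. One might still hope for leakage radius $0$, where the coalition learns only the effect of varying its own inputs. Robustness rules this out.

**Theorem 3.** *Let $n\ge3t$, $h=n-t$, and $g(x)=\mathbf 1[\sum_{i\le h}x_i\ge\lceil h/2\rceil]$ on $\{0,1\}^n$. If a one-round protocol for $g$ has output radius less than $h/2$ and leakage radius $R$, both with error $\eta<1/6$, then $R\ge t/2$.*

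This shows that the radius in Theorem 1 has the right order for general rules. Particular rules may admit less leakage.

With honest workers, a shuffler matches the accuracy of any trusted curator [10]. That conclusion does not survive attacks, even for the sign vectors of DPBFL.

**Theorem 4.** *Let $1\le t\le n/2$, $\varepsilon\in(0,1]$ and $\delta\le1/(200n)$. Consider a one-round $(\varepsilon,\delta)$-DP protocol on $X=\{-1,0,1\}^d$, with any quota and possibly public coins. Suppose that, for every input and every attacker who sees the public coins and the honest multiset, it estimates the honest mean within $\alpha$ in $\ell_\infty$ with probability at least $0.9$. Then*

$$\alpha\ge\min\left\{\frac1{10},\ \frac{t}{1000\,n\varepsilon}\sqrt{\frac dn}\right\}.$$

A curator that adds Gaussian noise has error $O(t/n)+\widetilde O(\sqrt d/(n\varepsilon))$. Up to logarithmic factors, the second term in our bound is $t/\sqrt n$ times the curator's privacy cost.

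## 6 Conclusion

We have shown that one round through one rate-limited shuffler evaluates any finite aggregation rule against up to $n/60$ Byzantine workers, with output and leakage radii of optimal order. Decisions with a large enough margin can be made fully private, and adaptive selection can be made differentially private with public coins. Efficient protocols for specific rules and the best constants remain open.

## Appendix

### A. Proof of Lemma 1

Assume $\eta<1$. Let $k=\lceil0.52L\rceil$ and take a uniform linear map $\mathbb F_2^k\to\mathbb F_2^L$. The binary entropy of $0.1$ is below $0.47$. Hence the probability that some nonzero vector maps to weight at most $L/10$ is at most $2^{k-0.53L}=o(1)$. The expected fraction of vectors mapped to weight below $0.49L$ is also $o(1)$. So, for large $L$, there is a code $C$ of dimension $k$ and distance greater than $L/10$ in which only an $o(1)$ fraction of words have weight below $0.49L$.

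For $w\in C$, let $C_w$ be the subcode supported inside the support of $w$. If $w$ has weight at least $0.49L$, then $\dim C_w\ge k-0.51L\ge0.01L$. A uniform linear map $\pi:C\to\mathbb F_2^\ell$ then fails to be onto on $C_w$ with probability at most $2^{\ell-0.01L}$.

Call $w$ *good* if $\pi(C_w)=\mathbb F_2^\ell$. For large $L$ we can fix $\pi$ so that all but an $\eta2^{-\ell}$ fraction of $C$ is good. Then $\pi$ is onto, and all but an $\eta$ fraction of each fiber is good.

The integer sum of $v$ and $v'$ is determined by $w=v\oplus v'$ and the entries of $v$ outside the support of $w$. The word $w$ is uniform in $\pi^{-1}(y\oplus y')$ and independent of $v$. If $w$ is good, choose $z\in C_w$ with $\pi(z)=y$. Adding $z$ maps $\pi^{-1}(y)$ bijectively to $\pi^{-1}(0)$ and changes no entry outside the support of $w$. The law for $(y,y')$ is therefore $\eta$-close to the law for $(0,y\oplus y')$. ∎

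### B. Proof of Lemma 2

Use Fact 1 and then Lemma 1, each with error $\eta/n^2$.

*Part 1.* With probability at least $1-\eta$, the decoder of Fact 1 is correct on $y_{ac}+y_{ca}$ for all pairs. Assume this event, which does not depend on the attack, and put $f=|B|$.

Consider a link with two honest endpoints. Each position contains their two messages, so a clean position contains nothing else. If the link is not jammed, the distance of $C$ ensures that it is read correctly.

Jamming such a link costs more than $L/10$ messages. Since $|J|\le f(n-1)L$, at most $10fn$ honest links are jammed. An honest worker outside $A$ lies on more than $0.45n-f\ge0.43n$ of them. Hence

$$|H\setminus A|\le 20f/0.43\le47f.$$

For $a,c\in H\cap A$, the number of usable relays is at least $n-2-0.9n\ge6t-2\ge3t+1$. For an honest relay $e$ the pads cancel, leaving $(P_{ac}+P_{ca})(\alpha_e)$. At most $t$ relays are Byzantine, so decoding returns $y_{ac}+y_{ca}$.

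*Part 2.* Condition on the vectors held by the endpoints of all links. By Lemma 1, up to total error $\eta/2$, the honest messages can be generated from the sum on each honest link and the honest endpoint's vector on each mixed link. These data split into independent parts, one for each pair $\{a,c\}$.

If both $a$ and $c$ are Byzantine, their part consists of pads. If only $a$ is honest, their part can be generated from $u_{ac}$.

Now let both be honest. An honest relay $e$ gives two blocks that are uniform subject to having sum $(P_{ac}+P_{ca})(\alpha_e)$. A Byzantine relay exposes $P_{ac}(\alpha_e)$ and $P_{ca}(\alpha_e)$. So this part can be generated from $P_{ac}+P_{ca}$ and $(P_{ac}(\alpha_e))_{e\in B}$.

The polynomial $P_{ac}+P_{ca}$ is uniform subject to its constant term $y_{ac}+y_{ca}$. Given the encodings, it is independent of $P_{ac}$, whose at most $t$ exposed shares are uniform. The part can thus be generated from $y_{ac}+y_{ca}$. Applying Fact 1 to every honest pair adds error at most $\eta/2$. ∎

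### C. Proof of Theorem 1 and Corollary 1

Fix a large set $S$ and one session. Call $U\subseteq S$ *coherent* if $\tau_{ac}=\tau_{ca}$ for all pairs in $U$. Let $\beta(U)$ be the number of bits that $\Pi_S$ sends between members of $U$.

**Lemma 3.** *The set $U$ is coherent with probability $2^{-\beta(U)}$. Conditioned on this event, the runs of its members are distributed as in a real execution of $\Pi_S$ in which $S\setminus U$ sends independent uniform strings.*

*Proof.* Fix the coins of the members of $U$ and their guesses of the messages from $S\setminus U$. A message depends only on its sender's input, coins and earlier incoming messages. By induction on rounds, exactly one assignment of the remaining $\beta(U)$ guessed bits is coherent, namely that of the real execution. It has probability $2^{-\beta(U)}$ whatever was fixed. ∎

**Lemma 4.** *Let $U=S\cap H$. Consider the values $w_{ac}$ for pairs in $U$, together with the triples $(\tau_{ac},\kappa_{ac},\zeta_{ac})$ for $a\in U$ and $c\in S\setminus U$. Their joint law depends on $x$ only through $T_U(x)$.*

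*Proof.* Let $\tau$ be the list of exposed transcripts. Let $o$ be the leader's output if the leader is in $U$, and a fixed symbol otherwise.

*Step 1: the masks.* Condition on all transcripts and outputs. Since $|U|\ge2$, the exposed values $\kappa_{ac}$ and $\zeta_{ac}$ are independent and uniform. Condition on them too.

Each $a\in U$ now contributes a vector on its incident pairs in $U$ that is uniform subject to its sum. Any two pairs in $U$ are joined by a chain of intersecting pairs. The sum-zero vectors of the individual workers therefore span all sum-zero vectors on the pairs of $U$.

It follows that $(\kappa_{ac}+\kappa_{ca})$ is uniform subject to its total, which is determined by $o$ and the exposed masks. If $U$ is coherent, this vector equals $(w_{ac})$. Otherwise (1) adds an independent uniform element to some entry, and $(w_{ac})$ is uniform.

It remains to show that, for all $\sigma$ and $z$, the table $T_U(x)$ determines

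$$\Pr[\tau=\sigma,\ o=z,\ U\text{ coherent}]\quad\text{and}\quad\Pr[\tau=\sigma,\ U\text{ not coherent}].\tag{3}$$

*Step 2: coherent sessions.* By Lemma 3, the first probability is $2^{-\beta(U)}$ times the probability of $(\sigma,z)$ in a real execution of $\Pi_S$ against parties that send uniform strings. An adversary in the unmodified protocol can reproduce this execution as follows.

- A message between honest parties is delivered correctly, since there are at least $3t+1$ relays. The at most $t$ exposed shares are uniform, and the adversary samples them.
- For a message from an honest party to a corrupt one, the adversary receives the message and shares it itself.
- For a message from a corrupt party, the adversary samples all shares and forwarded values. If the receiver is honest, it sends the decoded result.

By Fact 2, the law of $(\tau,o)$ in this execution is determined by $y\mapsto T_S(x_U,y)$. This function is determined by $T_U(x)$.

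*Step 3: other sessions.* Without conditioning, the workers' runs are independent. The transcripts of $a\in U$ with $S\setminus U$ contain only three kinds of strings: uniform guesses, forwarded copies of uniform guesses, and at most $t$ shares of each message originating at $a$. These shares are uniform and independent of all guesses, because the sharing coins are fresh and are used nowhere else.

Hence $\Pr[\tau=\sigma]$ does not depend on $x$. Subtracting the coherent probabilities gives the second quantity in (3). ∎

*Parameters.* By Lemma 3 with $U=S$, a session is coherent on $S$ with probability $2^{-\beta(S)}$. In that case the values (1) sum to $\iota(T_S(x))$, by Fact 2. Otherwise their sum is uniform in $\mathbb K$.

Choose $N$ so that every large $S$ has a coherent session, except with total probability $\eta/3$. Then choose $\mathbb K$ so that no other session has its sum in the image of $\iota$, except with total probability $\eta/3$. The functions $\varphi_{ac}$ are now fixed and finite. Instantiate SPE with error $\eta/3$.

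*Leakage.* By Lemma 2, the honest multiset can be generated within error $\eta/3$ from the data of Lemma 4 for all sessions. Given $x$, the sessions are independent. Each has a law determined by a table $T_{S\cap H}(x)$ with $|H\setminus S|\le49t$. So the leakage radius is $49t$.

*Output.* With probability at least $1-\eta$, neither failure above occurs and Part 1 of Lemma 2 holds. Fix any attack with $f=|B|\le t$. Then $\widehat T_S=T_S(x)$ for every large $S\subseteq A\setminus B$. So $(B,x)$ satisfies (2), and minimality gives $|B'|\le f$.

Put $S^*=A\setminus(B\cup B')$. Its complement has at most $47f+f+f=49f$ elements, so $S^*$ is large. Therefore

$$T_{S^*}(\hat x)=\widehat T_{S^*}=T_{S^*}(x).$$

Evaluating both tables at the entries of $\hat x$ outside $S^*$ gives

$$g(\hat x)=g\big(x_{S^*},\hat x_{[n]\setminus S^*}\big).$$

The argument on the right is within distance $49f$ of $x$. This proves Theorem 1. ∎

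*Proof of Corollary 1.* Extend $g$ to $X^n$ by using its value at a nearest point of the domain. If the gap exceeds $100t$, the extension is constant on the ball of radius $50t$ around each point of the domain. Apply Theorem 1. The output is $g(x)$, and every table in Definition 2 is the constant $g(x)$.

Conversely, suppose that two points with different values are within distance $2t$. Some input is within distance $t$ of both, and $t$ lying workers can produce it from either point. No answer on that input is correct with probability above $1/2$ in both cases. ∎

### D. Proof of Theorem 2

Set

$$k=\lceil\log_2(2/\delta)\rceil,\quad \theta=\frac{\varepsilon}{3rk},\quad W=2\big(\sqrt{2n\Lambda}+99t+2\big),\quad \lambda=2rW.$$

The public coins are independent exponential variables $\xi_v$ of mean $\lambda$, one per non-root node. Worker $i$ draws independent signs $z_{iv}$ with means $\theta q_v(D_i)$. Let $g(z)$ be the leaf reached by always moving to the child that maximizes $\xi_v+\sum_iz_{iv}$, with ties broken by index.

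The workers run the scheme of Theorem 1 for $g$ on the inputs $z_i$, with $\eta=\delta/16$. Only finitely many rules $g$ can arise, so padding gives them a common quota.

Fix $B$ and neighboring datasets $D,D'$. Put $s_v=\theta\sum_{i\in H}q_v(D_i)$. Let $\mathcal E$ be the event that

$$\Big|\sum_{i\in H}z_{iv}-s_v\Big|\le\sqrt{2n\Lambda}+2\quad\text{for all }v.$$

There are at most $2M^r$ nodes. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $\delta/16$ under either dataset. On $\mathcal E$, every $z'$ obtained by overwriting the inputs in $B$ and at most $49t$ others satisfies

$$\Big|\sum_{i=1}^nz'_{iv}-s_v\Big|\le W/2\quad\text{for all }v.\tag{4}$$

*Few nodes are reachable.* Call the root *live*. Call a child $v$ of a live node *live* if $s_v+\xi_v$ is within $W$ of the maximum among that node's children. The live nodes depend only on $D$ and $\xi$.

Order the children of a node by $s_v+\xi_v$. Condition on the set of the top $j$ children and on the values of all others. The top $j$ values are then independent, each conditioned to exceed the $(j+1)$th value. By memorylessness, each exceeds it by at most $W$ with probability at most $1-e^{-W/\lambda}$.

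So the number of live children exceeds $j$ with probability at most $(1-e^{-W/\lambda})^j$. It is thus dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $e^{-W/\lambda}$, independently for different nodes.

A geometric sum of independent, identically distributed geometric variables is geometric, and the success probabilities multiply. The number of live leaves is therefore dominated by a geometric variable with success probability $e^{-rW/\lambda}=e^{-1/2}$. It exceeds $k$ with probability at most $2^{-k}\le\delta/2$. Otherwise there are at most $rk$ live non-root nodes, since every live node has a live leaf below it.

*Privacy.* Fix $\xi$ with at most $rk$ live non-root nodes. Let $g^\circ$ be defined like $g$, but maximizing only over live children. By (4), on $\mathcal E$ the rules $g$ and $g^\circ$ have the same tables in Definition 2.

The tables of $g^\circ$ depend on at most $rk$ signs of each worker. Each sign has privacy loss at most $\ln\frac{1+\theta}{1-\theta}\le3\theta$. Their laws under $D$ and $D'$ are therefore within a factor $e^\varepsilon$.

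Under either dataset, the honest multiset is $\delta/8$-close to the same randomized function of these tables. Averaging over $\xi$, the additive privacy term is at most $(1+e^\varepsilon)\delta/8+\delta/2\le\delta$.

*Accuracy.* With probability at least $1-\delta$, the event $\mathcal E$ holds, the output guarantee of Theorem 1 holds, and $\xi_v\le\lambda\Lambda$ for all $v$. The output is then $g(z')$ for some $z'$ satisfying (4).

Each chosen child $v$ and each of its siblings $u$ thus satisfy $s_v\ge s_u-W-\lambda\Lambda$. The leaf is $\alpha$-greedy for $\alpha=(W+\lambda\Lambda)/(\theta|H|)$, which has the stated order. ∎

### E. Proof of Theorem 3

Suppose that $2R+1\le t$, and take $H=[h]$. Choose $x^+$ with $\lceil h/2\rceil+R$ ones on $H$ and $x^-$ with $\lceil h/2\rceil-R-1$ ones on $H$, differing in $2R+1$ positions.

In Definition 2, all tables of $x^+$ and of the all-one input $\mathbf 1$ are constantly $1$. Hence $V_H(x^+)$ and $V_H(\mathbf 1)$ are $2\eta$-close. Likewise, $V_H(x^-)$ and $V_H(\mathbf 0)$ are $2\eta$-close.

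Run $x^+$ and $x^-$ with the same coins. Each resulting multiset has at most $tm$ messages that the other lacks. Combining the couplings, $V_H(\mathbf 1)$ and $V_H(\mathbf 0)$ have this property with probability at least $1-4\eta$. In that case the Byzantine workers can complete both to the same multiset.

Give the analyzer the same coins in both executions. With probability at least $1-6\eta>0$, the completion exists and both robustness events hold. The output radius then forces the common output to be both $1$ and $0$, a contradiction. ∎

### F. Proof of Theorem 4

Assume $\alpha\le1/10$. A single worker reporting $1$ among zeros may be honest or Byzantine, so $\alpha\ge1/(2n)$. Take $H=[h]$ with $h=n-t$, and put $k=\lceil10\alpha h\rceil$. Then $1\le k\le h$ and $k\le12\alpha n$.

*A stable statistic.* Fix the public coins $\omega$ and a coordinate $j$. Call a multiset $V$ *positive* if, for every $J$ with $|J|\le tm$, the analyzer on $V+J$ outputs a positive $j$th coordinate with probability at least $1/2$. Call $V$ *negative* if this probability is below $1/2$ for every such $J$.

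A positive and a negative multiset are at $\ell_1$ distance greater than $tm$. Otherwise both could be completed to their entrywise maximum. Define

$$G_j(V)=\max\Big\{-1,\ 1-\frac{2}{tm}\operatorname{dist}(V,\text{positive multisets})\Big\}.$$

This function is $1$ on positive multisets and $-1$ on negative ones. Replacing one worker's messages changes it by at most $4/t$.

Suppose that the $j$th honest mean exceeds $\alpha$. Whenever $V_H$ is not positive, the attacker can cause an error with probability at least $1/2$. So $V_H$ is positive with probability at least $0.8$, and $\mathbb EG_j\ge0.6$. Symmetrically, $\mathbb EG_j\le-0.6$ if the mean is below $-\alpha$.

*The statistic correlates with the inputs.* Draw $\mu$ uniformly from $[-1,1]^d$. Give the first $k$ workers independent entries $x_{ij}\in\{-1,1\}$ with means $\mu_j$, and give the other workers zeros.

Let $\bar x_j=\frac1k\sum_{i\le k}x_{ij}$. It is uniform on $k+1$ equally spaced points from $-1$ to $1$, so $\mathbb E|\bar x_j|\ge1/2$. Also, $\mathbb E[\mu_j\mid x]=k\bar x_j/(k+2)$.

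If $|\bar x_j|>1/10$, the honest mean exceeds $\alpha$ in absolute value. Hence $\mathbb E[G_j\bar x_j]\ge0.6\cdot\frac12-1.6\cdot\frac1{10}=0.14$, and

$$\sum_{i\le k}\mathbb E\langle G,x_i-\mu\rangle=\frac{2k}{k+2}\sum_j\mathbb E[G_j\bar x_j]\ge0.09d.\tag{5}$$

*Privacy bounds the correlation.* Let $\widetilde G=G-\mathbb E[G\mid\mu,\omega]$. Replacing $G$ by $\widetilde G$ does not change the left side of (5). Given $\mu$ and $\omega$, the workers' messages are independent. The Efron–Stein inequality therefore gives $\operatorname{Var}(G_j\mid\mu,\omega)\le4n/t^2$.

Fix $i\le k$ and put $Z=\langle\widetilde G(V_H),x_i-\mu\rangle$. Define $Z'$ in the same way, but generate the multiset with an independent copy of $x_i$ given $\mu$. Then $\mathbb EZ'=0$ and $\mathbb E|Z'|\le2\sqrt{dn}/t$.

Both variables are bounded by $4d$ in absolute value. Applying DP to their positive and negative parts gives

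$$\mathbb EZ\le(e^\varepsilon-1)\,\mathbb E|Z'|+8d\delta\le\frac{4\varepsilon\sqrt{dn}}{t}+8d\delta.$$

Sum over $i$ and compare with (5). Since $8k\delta\le0.04$, we get $k\ge t\sqrt{d/n}/(80\varepsilon)$. The theorem follows from $\alpha\ge k/(12n)$. ∎
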